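# A Counting Proof of the Improved Regret Bound for Matching Markets under Cumulative Prospect Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit bandit learning in a two-sided market whose $N$ players value $K$ arms through cumulative prospect theory (CPT), with an $\alpha$-Hölder weight function. The main theorem of Kunisetty and Ghosh bounds the player-optimal regret of their algorithm, Improved CPT-ETGS, by $\mathcal O(K\log T/\Delta^{2/\alpha-1}+N^2\log T/\Delta^{2/\alpha})$. Here $T$ is the horizon and $\Delta$ is the minimum preference gap. We give a short proof of the full arm-by-arm bound, with explicit constants. It rests on one inequality for the smallest sample count in a player's candidate set, which controls both exploration and collisions. A first-come, first-served rule supplies the exploration schedule that the earlier proof imports. The same argument covers rewards corrupted under a known budget.

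## 1 Introduction

Crowdsourcing sites and online labor exchanges pair the two sides of a market repeatedly, and participants often discover what they like only by being matched. In the bandit model of such markets [5], players learn their preferences over arms while competing for them. Each player is compared with the player-optimal stable matching [6]. Kong and Li [3] obtained regret $\mathcal O(K\log T/\Delta^2)$. Kong, Wang and Li [2] obtained $\mathcal O(N^2\log T/\Delta^2+K\log T/\Delta)$, which is better when arms are plentiful.

People do not always rank uncertain outcomes by their means. CPT [7] models this by passing tail probabilities through a nonlinear weight function, and it was brought to learning problems in [8, 9]. Kunisetty and Ghosh [1] carried it to matching markets. Their main result, [1, Theorem 2], extends the bound of [2] to CPT values and is the basis of their optimality claim for $K\gg N$.

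The difficulty in that theorem is that a player must restart its search whenever it loses an arm to a competitor. The proof in [1] follows these restarts one at a time. This suggests a question:

*Can the regret be counted without tracking how the restarts interleave?*

We show that it can.

### 1.1 Summary of Contributions

Theorem 1 below is [1, Theorem 2], for arbitrary arm preferences and all $K\ge N$. We keep the elimination, commitment and deletion rules of the algorithm, and we specify the round-robin schedule that [1] leaves to a coordinator. Remarks 2 and 3 explain two corrections to constants in the original statement. The only outside results we use are the existence of the player-optimal stable matching and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

Section 4 extends the bound to a known corruption budget and also recovers Theorems 1 and 3 of [1]. We do not treat the lower bound or the unknown-budget result of [1].

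#### 1.1.1 Technical Challenges

The proof in [1, Appendix D], which builds on [2], has four components. We replace them as follows.

| Task | Proof in [1] | Proof here |
|---|---|---|
| Inferior arms | Gap thresholds that change between epochs, a critical epoch for each arm, and a telescoping sum | One cap on sample counts, valid across all restarts (Lemma 2) |
| Collisions | A second partition of time, into $2N$ segments for each pair of players | The same cap |
| Stability | A comparison with offline Gale–Shapley and an imported count of its proposals | One use of the definition of stability (Lemma 1) |
| Scheduling | Imported from [2] | A queue, analyzed by following a single arm (Lemma 3) |

The main observation is that sample counts survive a restart. An exploring player pulls only a least-sampled candidate. If even that count were large, the player would already have committed. Hence each player explores each arm a bounded number of times over the whole horizon.

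## 2 Formulation

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. To exclude trivial cases, we take $K,T\ge2$.

### 2.1 Matching Market Model

There are players $p_1,\dots,p_N$ and arms $j\in[K]$, with $K\ge N$. Each arm has a known strict ranking of the players. In each of $T$ rounds, a player proposes to one arm or stays inactive, and each arm accepts its highest-ranked proposer. If arm $j$ accepts $p_i$, we say that $p_i$ *pulls* $j$, and $p_i$ observes an independent copy of a random reward $Y_{i,j}$. An unmatched player receives $0$. We let $T_{i,j}$ be the number of pulls of $j$ by $p_i$ so far.

**Assumption 1.** Almost surely, $|Y_{i,j}|\le M$.

Put $B=M$ if the rewards are nonnegative and $B=2M$ otherwise. Thus $B$ is the length of the reward range, $[0,M]$ or $[-M,M]$.

### 2.2 CPT Utility Model

The value of arm $j$ to $p_i$ is
$$
\mu_{i,j}=\int_0^\infty w\big(\mathbb P(Y_{i,j}>z)\big)\,dz-\int_0^\infty w\big(\mathbb P(Y_{i,j}<-z)\big)\,dz. \tag{1}
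$$

**Assumption 2.** The function $w:[0,1]\to[0,1]$ satisfies $w(0)=0$, $w(1)=1$ and $|w(x)-w(y)|\le L|x-y|^\alpha$, where $\alpha\in(0,1]$.

It follows that $L\ge1$ and that every $\mu_{i,j}$ lies in the reward range. As in [1], the $K$ values of each player are distinct.

### 2.3 CPT Regret

An assignment of distinct arms to all players is *stable* if, whenever a player prefers an arm $j$ to its own, $j$ is assigned to someone whom $j$ ranks higher. Let $m^*$ be the player-optimal stable matching [6]. The regret of $p_i$ is
$$
\mathrm{Reg}_i(T)=T\mu_{i,m_i^*}-\sum_{j\in[K]}T_{i,j}(T)\,\mu_{i,j}.
$$

Let $\Delta_{i,j}=|\mu_{i,m_i^*}-\mu_{i,j}|$. Let $\Delta$ be the smallest difference between two of a player's $\min\{N+1,K\}$ largest values, minimized over players. The regret of one round is at most
$$
\Delta_{i,\max}=\mu_{i,m_i^*}-\min\{0,\mu_{i,1},\dots,\mu_{i,K}\}.
$$
In [1] this one-round bound is taken to be $\mu_{i,m_i^*}$, which presumes nonnegative values. The two definitions agree in that case. All of these gaps are at most $B$.

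## 3 Improved CPT-ETGS and Its Regret

### 3.1 Preference Estimation

The estimate $\hat\mu_{i,j}$ is the functional (1) applied to the empirical distribution of the observed rewards. This is the order-statistics estimator of [1, 8, 9]. The confidence interval is $\hat\mu_{i,j}\pm r(T_{i,j})$, where
$$
r(s)=LB\Big(\frac{3\log T}{2s}\Big)^{\alpha/2},\qquad r(0)=\infty .
$$
For a given player, one arm *dominates* another if its interval lies strictly above the other's.

### 3.2 Algorithm

Each player keeps a candidate set $\mathcal A_i$ and a set $\mathcal D_i$ of deleted arms. It is either an *explorer* or *committed*.

> **Algorithm 1: Improved CPT-ETGS [1].** Initially $\mathcal A_i=[K]$, $\mathcal D_i=\emptyset$, and everyone explores. In each round, all players carry out the following steps together.
>
> 1. **Propose.** A committed player proposes to the single arm in $\mathcal A_i$. Explorers follow the round-robin schedule below. Matched players update their counts and estimates.
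> 2. **Eliminate.** While $|\mathcal A_i|>N$ and some arm of $\mathcal A_i$ is dominated by another arm of $\mathcal A_i$, remove such an arm.
> 3. **Commit.** If some $j\in\mathcal A_i$ dominates all other arms of $\mathcal A_i$, set $\mathcal A_i=\{j\}$ and commit to $j$.
> 4. **Delete.** Add to $\mathcal D_i$ every arm $j$ to which a player ranked by $j$ above $p_i$ is committed after Step 3. If $\mathcal D_i$ has grown, reset $\mathcal A_i=[K]\setminus\mathcal D_i$ and explore, unless $p_i$ is committed to an arm outside $\mathcal D_i$.

A committed player leaves its arm only when a higher-ranked player is committed to it. Each arm of $\mathcal D_i$ is therefore always held by another player. So $|\mathcal D_i|\le N-1$, and $\mathcal A_i$ is never empty.

**The round-robin schedule.** Counts may be unequal after a reset, so we implement round robin as "least-sampled first". At the start of a round, the *level* of an explorer is
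$$
\theta_i=\min_{j\in\mathcal A_i}T_{i,j},
$$
and the candidates attaining this minimum are *due*. A *sweep* of $p_i$ is a maximal interval of rounds in which $p_i$ explores with the same pair $(\mathcal D_i,\theta_i)$.

The coordinator serves explorers in the order in which their current sweeps began, breaking ties by index. Each explorer receives one of its due arms that has not been given to an earlier explorer in this round. If there is none, it *waits*, that is, stays inactive. As in the proof in [1], communication with the coordinator is free.

**Theorem 1.** *Let $h(x)=2\log T\,(4LB/x)^{2/\alpha}$. Under Assumptions 1 and 2, Algorithm 1 satisfies, for every player $p_i$,*
$$
\mathbb E[\mathrm{Reg}_i(T)]\le 2\sum_{j\ne m_i^*}\Delta_{i,j}\,h(\Delta_{i,j})+4N^2h(\Delta)\,\Delta_{i,\max}. \tag{2}
$$
*In particular, with $c_1=8(4B/M)^{2/\alpha}\le 8^{1+2/\alpha}$,*
$$
\mathbb E[\mathrm{Reg}_i(T)]\le c_1\Bigg(\sum_{j\ne m_i^*}\frac{(LM)^{2/\alpha}\log T}{\Delta_{i,j}^{2/\alpha-1}}+N^2\,\frac{(LM)^{2/\alpha}\log T}{\Delta^{2/\alpha}}\,\Delta_{i,\max}\Bigg). \tag{3}
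$$

Appendix B contains the proof.

**Remark 1 (other schedules).** The proof uses two features of the schedule: explorers who propose receive distinct due arms, and each explorer waits at most $N-1$ times per sweep. The theorem holds for every schedule with these features. This includes a collision-free round robin in which nobody waits, as postulated in [1], whenever one exists. The proof also applies unchanged if the condition $|\mathcal A_i|>N$ is dropped from Step 2.

**Remark 2 (the constant).** In [1], $c_1$ is called universal, although the proof there also produces a factor $4^{2/\alpha}$. Dependence on $\alpha$ is unavoidable for this algorithm. Take $N=1$, $K=2$, $w(p)=p^\alpha$, and constant rewards $1$ and $0$, so that $L=M=1$. The player alternates until the two radii sum to less than $1$. For large $T$, its regret is therefore at least $\frac32 4^{1/\alpha}\log T-1$, whereas the right side of (3) is $2c_1\log T$.

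**Remark 3 (signed rewards).** For nonnegative rewards, $r$ is exactly the radius in [1]. For signed rewards we double it, because the tail bound $2\exp(-2s(\varepsilon/LM)^{2/\alpha})$ quoted there can fail. For example, take $w(p)=p$, fair $\pm M$ rewards and $\varepsilon=2M/\sqrt s$. By the central limit theorem, the probability of an error above $\varepsilon$ tends to about $0.046$, which exceeds $2e^{-8}$.

## 4 Corrupted Matching Markets

Suppose that an adversary alters rewards after they are drawn. The absolute changes to each player's observations sum to at most a known budget $C$. Following [1, 14], widen the radius to $r_C(s)=r(s)+CL/s^\alpha$, and put
$$
h_C(x)=h(x/2)+(8CL/x)^{1/\alpha}.
$$

**Corollary 2.** *With radius $r_C$, Algorithm 1 satisfies (2) in the corrupted market, with $h_C$ in place of $h$.*

Appendix C proves this. It also records the corresponding bounds for the non-adaptive algorithm CPT-ETGS.

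## 5 Conclusion

The regret bound for Improved CPT-ETGS follows from a cap on the level of an explorer. CPT enters only through the confidence radius, so the same count applies to other utilities with valid, shrinking confidence intervals. We leave open whether the factor $N^2$ can be reduced in general markets.

## Appendix A: Additional Related Work

*Markets and bandits.* The closest proofs are those of [1] and [2]. Our description of the latter relies on the account in [1]. From them we keep the distinction between large and small candidate sets, and the bound on the number of resets. Interleaving exploration with deferred acceptance appears earlier in [4]. Lemma 1 adapts the optimality argument of Gale and Shapley [6]. When all arms share one ranking and $w(p)=p$, the factor $N^2$ can be reduced to $N$ [12].

*Elimination and scheduling.* The interval comparison in Lemma 2 is standard in successive elimination [11], and [12] also pulls a least-sampled candidate. Edge coloring is used to schedule exploration in [13]. Lemma 3 borrows the familiar "follow the last job" argument from greedy scheduling. It takes the place of the $2N$-round sampling guarantee that [1] cites from [2].

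*CPT estimation.* Lemma 4 is the argument of [8, 9], included for completeness. The corruption allowance $CL/s^\alpha$ is from [1].

## Appendix B: Proof of Theorem 1

Draw $T$ independent rewards in advance for every pair $(i,j)$, and reveal the $s$-th at the $s$-th pull. Let $\hat\mu_{i,j}^{(s)}$ be the estimate from the first $s$ of them. The failure event is
$$
\mathcal F=\big\{\,|\hat\mu^{(s)}_{i,j}-\mu_{i,j}|>r(s)\ \text{ for some } i\in[N],\ j\in[K],\ s\in[T]\,\big\}.
$$

For $0<x\le B$ and integers $s\ge0$, we have
$$
x\le4r(s)\ \Longrightarrow\ s+1\le h(x),\qquad\text{and}\qquad x\,h(x)\ge4B. \tag{4}
$$
Indeed, $x\le 4r(s)$ rearranges to $s\le\frac34h(x)$, and $h(x)\ge(8\log2)B/x\ge4B/x\ge4$.

Let $S=\{m_1^*,\dots,m_N^*\}$, and let $b_i$ be the best arm for $p_i$ outside the current set $\mathcal D_i$. Call a round *irregular* if it is the first round or if some $\mathcal D_k$ grew in the preceding round. Otherwise call it *regular*. Sets and counts attached to a round are those at its start.

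**Proof of Theorem 1.** We use Lemmas 1–4, proved below. Fix $p_i$ and suppose that $\mathcal F$ does not occur. If $p_i$ is committed and accepted, its regret in that round is at most $0$ by Lemma 1. Every other round is of one of four kinds.

1. *The round is irregular.* There are at most $1+N(N-1)\le N^2$ such rounds.

2. *The round is regular, and $p_i$ is committed but rejected.* By Lemmas 1 and 3(a), an explorer $p_k$ pulls the arm $j=b_i\in S$. By Lemma 2(a), this pull raises $T_{k,j}$ to $\theta_k+1\le h(\Delta)$. There are at most $N^2$ pairs $(k,j)\in[N]\times S$, so there are at most $N^2h(\Delta)$ such rounds.

3. *The round is regular, $p_i$ explores, and it either waits or has $|\mathcal A_i|\le N$.* The set $\mathcal D_i$ takes at most $N$ values. By Lemma 2(a), $\theta_i$ takes at most $h(\Delta)$ values in regular rounds. By Lemma 3(b), these rounds therefore lie in at most $Nh(\Delta)$ sweeps, each with fewer than $N$ waits and at most $N$ pulls once $|\mathcal A_i|\le N$. There are at most $2N^2h(\Delta)$ such rounds.

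4. *The round is regular, and $p_i$ explores with $|\mathcal A_i|>N$ and pulls an arm $j$.* The regret is positive only if $\mu_{i,j}<\mu_{i,m_i^*}$, and it then equals $\Delta_{i,j}$. By Lemma 2(b), such a pull raises $T_{i,j}$ to $\theta_i+1\le h(\Delta_{i,j})$. So it happens at most $h(\Delta_{i,j})$ times.

Write $R=\sum_{j\ne m_i^*}\Delta_{i,j}h(\Delta_{i,j})$. Adding the four contributions gives
$$
\mathrm{Reg}_i(T)\le R+4N^2h(\Delta)\,\Delta_{i,\max}\qquad\text{outside }\mathcal F .
$$
By Lemma 4 and (4), the event $\mathcal F$ contributes to the expectation at most
$$
BT\,\mathbb P(\mathcal F)\le BT\sqrt{\mathbb P(\mathcal F)}\le B\sqrt{2NK}\le4B(K-1)\le R .
$$
This proves (2), and substituting the definition of $h$ gives (3). ∎

**Lemma 1 (stability).** *Outside $\mathcal F$, at all times and for every $i$, we have $m_i^*\notin\mathcal D_i$ and $b_i\in\mathcal A_i$. Hence $\mu_{i,b_i}\ge\mu_{i,m_i^*}$, $b_i\in S$, and a committed player $p_i$ is committed to $b_i$.*

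*Proof.* We use induction over the steps of the algorithm. Both claims hold initially. Outside $\mathcal F$, an arm can dominate only a worse arm, so Steps 2 and 3 keep $b_i$.

Suppose that in Step 4 player $p_i$ deletes $j$ because a higher-ranked $p_k$ is committed to it. By induction, $j=b_k$, so either $j=m_k^*$ or $p_k$ prefers $j$ to $m_k^*$. By stability, $m^*$ assigns $j$ to a player whom $j$ ranks at least as high as $p_k$. That player is not $p_i$, so $j\ne m_i^*$. After Step 4, either $\mathcal A_i$ has been reset, or both $\mathcal A_i$ and $b_i$ are unchanged. This completes the induction.

Finally, stability implies that every arm which $p_i$ likes at least as much as $m_i^*$ lies in $S$. ∎

**Lemma 2 (the level is capped).** *Outside $\mathcal F$, let $p_i$ be an explorer in a regular round. Then:*

*(a) $\theta_i+1\le h(\Delta)$;*

*(b) if $|\mathcal A_i|>N$, then $\theta_i+1\le h(\Delta_{i,j})$ for every $j\in\mathcal A_i$ with $\mu_{i,j}<\mu_{i,m_i^*}$.*

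*Proof.* The interval of each candidate contains its true value and has length at most $2r(\theta_i)$. Since $b_i\in\mathcal A_i$, every candidate $j$ that $b_i$ does not dominate satisfies
$$
\mu_{i,b_i}-\mu_{i,j}\le4r(\theta_i). \tag{5}
$$
The round is regular, so the candidates and intervals are those left by Steps 2 and 3 of the preceding round.

(a) The player did not commit, so (5) holds for some candidate $j\ne b_i$. As $|\mathcal D_i|\le N-1$, the arm $b_i$ is among the $N$ best for $p_i$. The left side of (5) is therefore at least $\Delta$. Apply (4).

(b) If $|\mathcal A_i|>N$, Step 2 left no dominated candidate, so (5) holds for the given $j$. By Lemma 1, its left side is at least $\Delta_{i,j}$. Apply (4). ∎

**Lemma 3 (the schedule).**

*(a) An explorer's proposal is always accepted. A committed player is rejected only in favor of an explorer.*

*(b) Different sweeps of $p_i$ have different pairs $(\mathcal D_i,\theta_i)$. Within a sweep, $\mathcal A_i$ can only shrink, $p_i$ pulls each arm at most once, and $p_i$ waits at most $N-1$ times.*

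*Proof.* (a) Explorers propose to distinct arms. After Step 4, committed players hold distinct arms, and no candidate of an explorer is held by a higher-ranked player.

(b) While $\mathcal D_i$ is fixed, $\mathcal A_i$ can only shrink, counts can only grow, and a commitment is not undone. So the level never decreases, and no pair $(\mathcal D_i,\theta_i)$ recurs. A pull lifts an arm's count above the level, so that arm is not due again in the sweep.

Now fix a sweep of $p_i$, with first round $t_0$. Choose an arm $j$ that is due in its last round. Then $j$ is due throughout the sweep. Whenever $p_i$ waits, $j$ is pulled by an explorer $p_k$ who was served earlier. The current sweep of $p_k$ began no later than $t_0$, so it is the unique sweep of $p_k$ containing $t_0$. In that sweep $p_k$ pulls $j$ at most once. Thus each of the other $N-1$ players accounts for at most one wait. ∎

**Lemma 4 (concentration).** $\mathbb P(\mathcal F)\le2NK/T^2$.

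*Proof.* Let $F_s$ be the empirical distribution function of $s$ independent samples from a distribution function $F$. The DKW inequality [10] states that, for every $\varepsilon>0$,
$$
\mathbb P(\|F_s-F\|_\infty>\varepsilon)\le2e^{-2s\varepsilon^2}.
$$
Replacing $F$ by $F_s$ changes each integrand in (1) by at most $L\|F_s-F\|_\infty^\alpha$, and only on ranges of total length $B$. Taking $\varepsilon^2=3\log T/(2s)$ gives $\mathbb P(|\hat\mu_{i,j}^{(s)}-\mu_{i,j}|>r(s))\le2T^{-3}$. Sum over the $NKT$ triples $(i,j,s)$. ∎

## Appendix C: Proof of Corollary 2

Moving one of $s$ samples by a distance $\delta$ changes the empirical tail probabilities by $1/s$ on ranges of total length $\delta$. It therefore changes the estimate by at most $L\delta/s^\alpha$. Moving the samples one at a time shows that corruption changes the estimate by at most $CL/s^\alpha$.

Define $\mathcal F$ from the uncorrupted rewards. Outside $\mathcal F$, every widened interval contains the true value.

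If $x\le4r_C(s)$, then either $x/2\le4r(s)$ or $s\le(8CL/x)^{1/\alpha}$. In both cases $s+1\le h_C(x)$. Since also $h_C\ge h$, statement (4) holds for $r_C$ and $h_C$. As $r_C$ is decreasing, the rest of Appendix B applies unchanged. ∎

**The non-adaptive algorithm.** For completeness, we record the standard argument [1, 3] for CPT-ETGS. That algorithm has three phases:

1. It spends $N$ rounds assigning indices to the players.
2. The players cycle through all $K$ arms without collisions, pausing for one monitoring round after blocks of $2,4,8,\dots$ rounds. They stop once every player's intervals certify its $N$ best arms and their order.
3. Each player proposes to its best arm that has not rejected it during this phase.

Outside $\mathcal F$, any certified ranking is correct. By (4), a count $s\ge\lfloor h(\Delta)\rfloor$ gives $4r(s)<\Delta$. So $K\lfloor h(\Delta)\rfloor$ cycling rounds suffice for certification. With doubling and monitoring, Phase 2 lasts at most $3Kh(\Delta)+3\le4Kh(\Delta)$ rounds.

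In Phase 3, the induction of Lemma 1 shows that $p_i$ is rejected only by arms in $S\setminus\{m_i^*\}$. It therefore needs only its $N$ best arms and is rejected fewer than $N$ times. Its regret is nonpositive in all other rounds of this phase. Since $T\,\mathbb P(\mathcal F)\le\sqrt{2NK}\le2K$ and $N\le K$, we obtain
$$
\mathbb E[\mathrm{Reg}_i(T)]\le4K\big(h(\Delta)+1\big)\,\Delta_{i,\max}.
$$
This gives [1, Theorem 1], subject to Remark 3. With $r_C$ and $h_C$ in place of $r$ and $h$, it gives [1, Theorem 3].
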